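# BELIEF SHARING OVER GRAPHS IS EITHER EXACTLY BAYESIAN ON ONE NEIGHBORHOOD OR CAN BE CONFIDENTLY WRONG

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which ways of sharing beliefs can be trusted when a network tracks a finite-state hidden Markov model (HMM). We prove a dichotomy for continuous, possibly randomized, consensus-seeking strategies in which each agent stores only its belief. Either the consensus belief is the exact Bayesian filter of one neighborhood's data per time step, or there is a correctly specified, geometrically ergodic model in which every isolated agent is almost always right, while the cooperating agents are almost always nearly certain of the same false state. In particular, the diffusion HMM strategy admits such a model unless it coincides with the centralized filter. Using all the data without this danger takes exactly as many communication rounds per observation as the radius of the graph.

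## 1. Introduction and Related Work

A group of agents receives private signals about a hidden Markov chain and wants to follow its state. A natural design lets each agent keep one belief, propagate it through the transition model, correct it with new data, and pool it with the beliefs of its neighbors. The hope is that one exchange per observation gives every agent the benefit of all the data. A minimal requirement is that cooperation should not ruin a problem that each agent could solve alone.

Kayaalp, Bordignon, Vlaski and Sayed [1] proposed such a design, the diffusion HMM strategy. They bounded its expected Kullback–Leibler (KL) divergence from the centralized filter by a multiple of $1/(1-\kappa)$, where $\kappa$ is the Dobrushin coefficient of the chain. The dependence on the network size was improved in [2]. Both papers observe that the bounds do not reflect how informative the observations are, and [1] asks for bounds that do.

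There are good reasons to expect informative observations to suffice. For a fixed state, arithmetic pooling, geometric pooling and many other rules learn the truth whenever it is identifiable [3–6]. For linear dynamics, geometric pooling is stable with a single consensus step under collective observability [7]. The fundamental limit established in [8] for a fixed state costs only a constant factor in error probability. We show that for general HMMs informativeness does not suffice, and that changing the pooling rule does not help.

The closest results in spirit concern opinion pooling. Genest [9] and Genest and Wagner [10] derive dictatorship from exact algebraic requirements on a single pooling step. Nontrivial linear pools of calibrated forecasts are uncalibrated [11], and an aggregator that does not know the prior has positive regret [12]. Variational approximations can be inconsistent in state-space models [13], and slight misspecification can derail social learning [14]. In our setting the model is correct and the rule has no prescribed form. Exact Bayesian behavior is deduced merely from the absence of near-total failure in the long run.

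**Contributions.** Theorem 1 establishes the dichotomy. Its main ingredient is a construction that amplifies any miscalibration, however small, into unanimous and confident error. Theorem 2 shows that the limit of one neighborhood per step is attained. Corollary 1 determines the number of communication rounds needed to use all the data. Corollary 2 settles the case of the algorithm in [1], and shows that after local Bayesian updates the only harmless deterministic pooling is dictatorship. Section 4 exhibits the mechanism with two agents and three states.

## 2. Algorithm Description

There are $K$ agents. Agent $k$ can hear the agents in a set $\mathcal N_k$ that contains $k$. The state $\theta_i^\circ$ is a Markov chain on a finite set $\Theta$ of size $H$, with initial law $p$ and column-stochastic transition matrix $T$. At time $i\ge1$, agent $k$ observes a symbol $\xi_{k,i}$ from a finite alphabet, with law $L_k(\cdot\,|\,\theta_i^\circ)$. The observations are independent given the states. The agents know the model and start from the belief $p$.

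We write $\lambda_{k,i}$ for the likelihood vector $L_k(\xi_{k,i}|\cdot)$. Likelihood vectors matter only up to scale, and are normalized to probability vectors when passed to an algorithm. A *profile* is a $K$-tuple of beliefs, and $\bar p=(p,\dots,p)$. The indicator of a set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the constant vector. Products and powers of vectors are entrywise. *Positive* means that all entries are strictly positive.

A model is *regular* if $p$, $T$ and all $L_k$ are positive. Regular models have bounded log-likelihoods and $\kappa<1$, so they meet all the modeling assumptions of [1]. We also use *time-varying models*. In these, $p$ and the likelihoods $L_{k,i}$ are positive, and each transition matrix $T_i$ maps positive vectors to positive vectors. The identity matrix is allowed.

### 2.1. Bayesian Filtering with Part of the Data

For sets of agents $\mathcal J=(\mathcal J_1,\mathcal J_2,\dots)$, let $\mu_0^{\mathcal J}=p$ and
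$$
\mu_i^{\mathcal J}\ \propto\ \big(T_i\mu_{i-1}^{\mathcal J}\big)\prod_{k\in\mathcal J_i}\lambda_{k,i}. \tag{1}
$$
This is the posterior of $\theta_i^\circ$ given $\{\xi_{k,j}:k\in\mathcal J_j,\ j\le i\}$. It is the centralized filter $\mu_i^\star$ when every $\mathcal J_i$ contains all agents. It is the *isolated filter* of agent $k$ when every $\mathcal J_i$ equals $\{k\}$.

### 2.2. Belief-Sharing Strategies

We study all recursions of the form
$$
\eta_{k,i}=T_i\,\mu_{k,i-1}\quad\text{(Evolve)},\qquad\qquad \mu_i=F_i(\eta_i;\lambda_i)\quad\text{(Fuse)}, \tag{2}
$$
where $\mu_i,\eta_i,\lambda_i$ collect the vectors of the $K$ agents. The *rules* $F_1,F_2,\dots$ are drawn i.i.d. from a finite list, independently of the states and observations. The strategy is *deterministic* if the list has one element. The $k$th output of a rule depends only on $(\eta_\ell,\lambda_\ell)_{\ell\in\mathcal N_k}$. To allow $\tau$ communication rounds per observation, take $\mathcal N_k$ to be the ball of radius $\tau$ around $k$ in the graph.

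A rule is specified for every finite $\Theta$. It needs to be defined only on *compatible* inputs. These are the inputs in which all $\eta_k$ have the same support $S$, all $\lambda_k$ have the same support $S'$, and $S\cap S'\neq\emptyset$. Its outputs are beliefs with support $S\cap S'$.

**Assumption 1 (Continuity).** Each rule is continuous on the set of compatible inputs.

**Assumption 2 (Irrelevant states).** (a) Each rule commutes with relabeling the states, and with adding states at which all inputs vanish. (b) Appending an independent variable, with a common positive prior $w$ and no effect on the observations, changes nothing:
$$
F(w\otimes\eta;\ \mathbf 1\otimes\lambda)=w\otimes F(\eta;\lambda).
$$

**Assumption 3 (Public events).** If all agents have the same positive prior $p$ and the same likelihood vector $\mathbf 1_S$, then every output is $p(\cdot\,|S)$.

Let $C_i=F_i(\cdot\,;\mathbf 1,\dots,\mathbf 1)$ describe a *silent* step, in which the state does not move and nothing is observed.

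**Assumption 4 (Agreement).** Almost surely, $C_n\circ\dots\circ C_1(\mu)$ converges to a profile of $K$ identical positive beliefs, uniformly for $\mu$ in compact sets of positive profiles.

The last assumption plays the role of connectivity. The main example is the strategy of [1]:
$$
\psi_k\propto\eta_k\lambda_k^{\gamma}\quad\text{(Adapt)},\qquad\qquad \mu_k\propto\prod_{\ell\in\mathcal N_k}\psi_\ell^{\,a_{\ell k}}\quad\text{(Combine)}. \tag{3}
$$
Here $\gamma>0$, and $A=[a_{\ell k}]$ is primitive with columns summing to one. Assumptions 1–3 hold by inspection, and Assumption 4 holds because $A^n$ converges to a rank-one matrix. The same is true for arithmetic averaging and for several Combine steps per observation. It is also true for gossip with finitely many i.i.d. matrices whose products converge almost surely to rank one.

Let $\Psi_i(\mu)$ be the common limit in Assumption 4 for the sequence $C_{i+1},C_{i+2},\dots$. This map is continuous and satisfies
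$$
\Psi_{i-1}=\Psi_i\circ C_i,\qquad \Psi_i(\bar p)=p,\qquad \Psi_i(w\otimes\mu)=w\otimes\Psi_i(\mu). \tag{4}
$$
We call $\varphi_i=\Psi_i(\mu_i)$ the *settled belief*. It is the opinion about $\theta_i^\circ$ on which the agents would agree if all steps after time $i$ were silent.

## 3. Main Results

**Definition.** A strategy is *harmful* if for every $\delta\in(0,\frac12)$ there is a regular model with the following two properties. First, the maximum a posteriori estimate $\hat\theta_{k,i}$ of each isolated filter satisfies
$$
\limsup_{i\to\infty}\ \mathbb P\big(\hat\theta_{k,i}\ne\theta_i^\circ\big)\le\delta. \tag{5}
$$
Second, the beliefs produced by the strategy satisfy
$$
\liminf_{i\to\infty}\ \mathbb P\big(\text{some }\theta\ne\theta_i^\circ\text{ has }\mu_{k,i}(\theta)>1-\delta\text{ for all }k\big)\ge1-\delta. \tag{6}
$$
Otherwise the strategy is *harmless*.

Harmlessness is a weak demand. On its face, it allows a strategy to be much worse than no cooperation. Nevertheless, it forces exact Bayesian behavior.

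**Theorem 1.** *Consider a harmless strategy satisfying Assumptions 1–4. There is a stationary sequence of random sets of agents $\mathcal J_i$, determined by the rules $F_i,F_{i+1},\dots$ alone, such that almost surely:*

1. *In every time-varying model, $\varphi_i=\mu_i^{\mathcal J}$ for all $i$.*
2. *Each $\mathcal J_i$ is contained in the neighborhood of a single agent.*

*For a deterministic strategy, all $\mathcal J_i$ equal one fixed set.*

Thus a harmless strategy is, in effect, a fusion center that may move at random. Observations made outside its current neighborhood leave no trace on the settled belief, at that time or later.

*Proof.* Call a strategy *calibrated* if, in every time-varying model and for every $m$, the conditional law of $\theta_m^\circ$ given $\varphi_m$ is $\varphi_m$. Lemmas 1–3 below show that an uncalibrated strategy is harmful. Lemmas 4–6 show that a calibrated strategy has the stated form. ∎

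### 3.1. Miscalibration Can Be Amplified

Suppose that calibration fails at time $m$ in some time-varying model, which we call the *test model*. Denote its state space by $X$, its state at time $m$ by $x$, and its settled belief at that time by $\varphi$. With $e=\mathbf 1_{\{x\}}-\varphi$, the failure means that $\mathbb E[e\,|\,\varphi]$ is not almost surely zero.

**Lemma 1.** *There are $f\in(0,1)^X$ and $g\in\mathbb R^X$ such that $\mathbb E\,g(x)\neq0$ and*
$$
b(f,g):=\mathbb E\left[\frac{\langle g,\varphi\rangle\,\langle f,e\rangle}{\langle f,\varphi\rangle\,(1-\langle f,\varphi\rangle)}\right]>0 .
$$

*Proof.* Suppose that $b$ vanishes identically. Take $f=\frac13\mathbf 1+sh$ with $s$ small, so that $\langle f,e\rangle=s\langle h,e\rangle$. The Taylor coefficients of $1/(u(1-u))$ at $u=\frac13$ are $3(-3)^n+(3/2)^{n+1}$, and none is zero. Expanding in $s$ therefore gives
$$
\mathbb E\big[\langle g,\varphi\rangle\langle h,\varphi\rangle^n\langle h,e\rangle\big]=0\qquad\text{for all }g,h\in\mathbb R^X,\ n\ge0. \tag{7}
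$$
The choice $g=\mathbf 1$ gives $\mathbb E[\langle h,\varphi\rangle^n\langle h,e\rangle]=0$ for all $h$. Differentiate this identity with respect to $h$ in an arbitrary direction $g$. The term that comes from $\langle h,\varphi\rangle^n$ vanishes by (7), which leaves
$$
\mathbb E[\langle h,\varphi\rangle^n\langle g,e\rangle]=0 .
$$
Powers of linear forms span the polynomials, and polynomials are dense in the continuous functions on the simplex. Hence $\mathbb E[e\,|\,\varphi]=0$, a contradiction.

So for some $f$, the linear functional $b(f,\cdot)$ is nonzero. The functional $g\mapsto\mathbb E g(x)$ is nonzero too. Choose $g$ outside both kernels, and change its sign if necessary. ∎

The number $b$ is the bias of the score that the network assigns to a public coin with success probability $f(x)$. We now make this bias accumulate.

A *cyclic model* has states arranged in disjoint layers $\Theta_0=\{o\},\Theta_1,\dots,\Theta_{D-1}$. The chain is irreducible, moves from each layer to the next, and returns from the last layer to $o$. Every observation includes the index of the current layer. In layer $0$ it includes nothing else.

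**Lemma 2.** *For every $\delta\in(0,\frac12)$ there is a cyclic model with the following property. Start the chain at $o$, with all beliefs equal to $\mathbf 1_{\{o\}}$. Then all inputs to the rules are compatible, and*
$$
\frac1D\sum_{j=1}^{D-1}\mathbb P(E_j)>1-\delta. \tag{8}
$$
*Here $E_j$ is the event that both of the following hold at time $j$:*

* *(a) all agents assign more than $1-\delta$ to the same false state;*
* *(b) a fixed estimator $\tilde\theta_j$, which uses only information shown to every agent at times $1,\dots,j$, equals the true state.*

*Proof.* **Construction.** Put $\beta=\delta/5$ and fix an integer $M>1/\beta$. For $r\in\mathcal R=\{1,\dots,M\}$, let $f_r=f+rtg$, where $t>0$ is small enough that all $f_r$ lie in $(0,1)^X$.

On leaving $o$, the chain draws a uniform *regime* $r\in\mathcal R$. It then performs $R$ trials, each made of five stages:

1. The state $r$ becomes $(r,x_0)$, where $x_0$ is drawn from the prior of the test model.
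2. The second coordinate follows the test model for $m$ steps and ends at $x$. The agents receive the observations of the test model.
3. There are $n$ silent steps.
4. The state $(r,x)$ becomes $(r,y)$, where $y\in\{0,1\}$ equals $1$ with probability $f_r(x)$. Every agent observes $y$.
5. The state $(r,y)$ becomes $r$.

After the last trial there are $N$ further silent steps, and then the chain returns to $o$. Each time step has its own layer. Outside stages 2 and 4, the agents observe only the layer index.

Every state can be reached from $o$, so the chain is irreducible. At each step, all priors have the current layer as their support. So do the likelihood vectors, except in stage 4, where their support is $\mathcal R\times\{y\}$. The inputs are therefore compatible, and by Assumption 2(a) we may work within the current layer.

We will choose $t,R,n,N$, in this order.

**The limit of long silences.** Give each trial its own infinite i.i.d. sequence of rules, of which stages 2 and 3 use the first $m+n$. Give the final silence another such sequence, and draw the remaining rules separately. This realizes all values of $n$ and $N$ on one probability space. Let $\varphi^{(s)}$ be the settled belief of the test model computed from the observations and rules of trial $s$. Let $y_s$ be the public bit of that trial.

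We claim that, as $n\to\infty$, the profile at the end of trial $s$ converges almost surely to $\bar w_s$. Here $w_0$ is uniform, $w_s(r)\propto w_{s-1}(r)\exp\Lambda_s(r)$, and
$$
\Lambda_s(r)=y_s\log\langle f_r,\varphi^{(s)}\rangle+(1-y_s)\log\big(1-\langle f_r,\varphi^{(s)}\rangle\big).
$$

Before the first trial the profile is exactly $\bar w_0$. Assume the claim for $s-1$. By Assumptions 1–3, the profile after stage 2 converges to $w_{s-1}\otimes\mu_m$, where $\mu_m$ is the profile of the test model. By the locally uniform convergence in Assumption 4 and by (4), every belief after stage 3 converges to $w_{s-1}\otimes\varphi^{(s)}$. In stage 4 the limiting priors thus coincide, and Assumptions 1 and 3 show that the limiting output is their conditional law given $y_s$. Stage 5 then gives $\bar w_s$, which proves the claim.

**The drift.** Given the true regime $r^\circ$, the vectors $\Lambda_s$ are bounded and i.i.d. Drop the index $s$ and put $z=\langle f,\varphi\rangle$. Since $z\in[\min f,\max f]$, Taylor's formula gives, with a uniform remainder,
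$$
\Lambda(M)-\Lambda(r)=(M-r)\,t\,\langle g,\varphi\rangle\frac{y-z}{z(1-z)}+O(t^2).
$$
Moreover, $\mathbb E[y-z\,|\,x,\varphi,r^\circ]=\langle f,e\rangle+O(t)$, and the law of $(x,\varphi)$ does not depend on $r^\circ$. Consequently,
$$
\mathbb E\big[\Lambda(M)-\Lambda(r)\,\big|\,r^\circ\big]=(M-r)\,t\,b(f,g)+O(t^2).
$$
Fix $t$ so small that this is positive for all $r<M$ and all $r^\circ$. By the law of large numbers, $w_R(M)\to1$ almost surely as $R\to\infty$, *whatever the true regime is*.

On the other hand, the average of $y_1,\dots,y_R$ converges to $\mathbb Ef(x)+r^\circ t\,\mathbb Eg(x)$. These $M$ limits are distinct. Let $\tilde r$ be the regime whose limit is nearest to the observed average. Fix $R$ such that
$$
\mathbb P\big(w_R(M)\le1-\delta\big)<\beta,\qquad \mathbb P(\tilde r\ne r^\circ)<\beta .
$$

**Finite silences.** The successive compositions of the rules in the final silence are continuous and converge locally uniformly. They are therefore equicontinuous at $\bar w_R$, and they fix $\bar w_R$ by Assumption 3. Hence the largest distance from $\bar w_R$ during the final silence tends to zero almost surely as $n\to\infty$, uniformly in $N$.

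We can thus fix $n$ such that, for every $N$, with probability greater than $1-2\beta$ all agents assign more than $1-\delta$ to regime $M$ throughout the final silence. During that silence, let $\tilde\theta_j$ be the state of layer $j$ with regime $\tilde r$. At other times define it arbitrarily. Since $\mathbb P(r^\circ=M)<\beta$, we have $\mathbb P(E_j)>1-4\beta$ at each of these $N$ times. Finally, take $N$ so large that $N/D>1-\beta$. This gives (8). ∎

The cyclic model is periodic and contains zeros. The next step removes both features.

**Lemma 3.** *An uncalibrated strategy is harmful.*

*Proof.* Take the cyclic model $(T^0,L_k^0)$ of Lemma 2. Let $T=(1-\varepsilon)T^0+\varepsilon U$, where every entry of $U$ is $1/H$. Enlarge each alphabet by one new symbol for each state. Under $L_k$, an observation is

* drawn from $L_k^0$ with probability $1-2\zeta$,
* uniform on the enlarged alphabet with probability $\zeta$,
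* the new symbol of the current state with probability $\zeta$.

With any positive prior and small $\varepsilon,\zeta>0$, this model is regular.

Call a list of states, observations and rules at times $1,\dots,j$ a *good history* if it has positive probability in the cyclic model and belongs to $E_j$. There are finitely many good histories, and condition (a) consists of strict inequalities. By Assumption 1, there is $\rho>0$ with the following property. If $\varepsilon,\zeta<\rho$ and all starting beliefs are positive and within $\rho$ of $\mathbf 1_{\{o\}}$, then (a) holds at the end of every good history in the perturbed model as well.

Fix $\varepsilon<\rho$. After each Evolve step, the priors lie in the compact set where all entries are at least $\varepsilon/H$. As $\zeta\to0$, the likelihood vector of the layer-$0$ symbol tends to $\mathbf 1_{\{o\}}$. At that limit every output is $\mathbf 1_{\{o\}}$, because its support is $\{o\}$. By continuity and compactness, the following holds for all small $\zeta$: whenever all agents observe the layer-$0$ symbol, their new beliefs are within $\rho$ of $\mathbf 1_{\{o\}}$, regardless of the past.

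Let $G_{i,j}$ be the event that $\theta^\circ_{i-j}=o$, all agents observe the layer-$0$ symbol at that time, and the next $j$ steps form a good history. For fixed $i$ these events are disjoint, since $G_{i,j}$ implies $\theta_i^\circ\in\Theta_j$. If $\pi_\varepsilon$ is the invariant law of $T$, then
$$
\liminf_{i\to\infty}\mathbb P\Big(\bigcup_jG_{i,j}\Big)\ \ge\ \pi_\varepsilon(o)\,(1-\varepsilon)^D(1-2\zeta)^{KD}\sum_{j=1}^{D-1}\mathbb P(E_j).
$$
The matrix $T^0$ has a unique invariant law, which gives mass $1/D$ to $o$. Hence $\pi_\varepsilon(o)\to1/D$ as $\varepsilon\to0$. By (8), the right side exceeds $1-\delta$ if $\varepsilon$ and then $\zeta$ are small enough.

On the union, condition (a) holds at time $i$, which proves (6). On the same event, an isolated agent finds the true state by reading $j$ from its latest observation and applying $\tilde\theta_j$ to its last $j$ observations. The maximum a posteriori estimate does at least as well, which proves (5). ∎

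In this model the laws $L_k(\cdot|\theta)$, $\theta\in\Theta$, are linearly independent for every $k$. Indeed, on the new symbols they form a matrix $\zeta I+c\mathbf 1\mathbf 1^{\mathsf T}$ with $c>0$. So the failure occurs even though every agent can statistically distinguish all states, and all mixtures of states, by itself.

### 3.2. Calibrated Strategies Are Local Bayesian Filters

Assume now that the strategy is calibrated. Fix a state space $X$, a positive prior $p$, and transition matrices $T_1,\dots,T_m$ that preserve positivity. Let $\mathcal I=\{1,\dots,K\}\times\{1,\dots,m\}$.

For an array $\lambda=(\lambda_\alpha)_{\alpha\in\mathcal I}$ of positive likelihood vectors, let $\Phi(\lambda)$ be the settled belief at time $m$. It is random only through the rules. For $Q\subseteq\mathcal I$, let $B_Q(\lambda)$ be the output of the Bayesian filter (1) that uses the entries indexed by $Q$.

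**Lemma 4.** *For each $\lambda$, almost surely $\Phi(\lambda)\in\{B_Q(\lambda):Q\subseteq\mathcal I\}$.*

*Proof.* Let $O$ be a closed ball that contains none of the $B_Q(\lambda)$. Countably many such balls cover the complement of these points, so it suffices to show that $\mathbb P(\Phi(\lambda)\in O)=0$.

Normalize each $\lambda_\alpha$ to sum to one, and put $\lambda_\alpha^\pm=\mathbf 1\pm t\lambda_\alpha$ with $0<t<1$. Say that an array has *type $Q$* if its entry is $\lambda_\alpha$ for $\alpha\in Q$, and is one of $\lambda_\alpha^\pm$ for $\alpha\notin Q$. As $t\to0$, the full posteriors $B_{\mathcal I}(\lambda')$ of the finitely many arrays $\lambda'$ of type $Q$ tend to $B_Q(\lambda)$. Fix $t$ so small that, for each $Q$, their convex hull is disjoint from $O$.

We prove by induction on $|Q|$ that $\mathbb P(\Phi(\lambda')\in O)=0$ for all $\lambda'$ of type $Q$. Consider the time-varying model in which observation $\alpha$ is binary, with the two likelihood functions
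$$
t\lambda_\alpha\ \text{ and }\ \lambda_\alpha^-\quad\text{if }\alpha\in Q,\qquad\qquad \tfrac12\lambda_\alpha^+\ \text{ and }\ \tfrac12\lambda_\alpha^-\quad\text{if }\alpha\notin Q .
$$
Every outcome produces an array whose type is a subset of $Q$, and every array of type $Q$ occurs with positive probability. By the induction hypothesis, outcomes of smaller type contribute nothing to the event $\{\varphi_m\in O\}$. When $Q=\emptyset$ there are no such outcomes.

Suppose that this event has positive probability. The rules are independent of the states and observations. So the law of the final state given the event is a convex combination of full posteriors of type $Q$, and it lies outside $O$. By calibration, the same law equals $\mathbb E[\varphi_m\,|\,\varphi_m\in O]$, which lies in $O$. This contradiction completes the induction. The case $Q=\mathcal I$ is the required statement. ∎

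So far, the subset $Q$ could depend on the data and on the model. Continuity rules this out.

**Lemma 5.** *Part 1 of Theorem 1 holds.*

*Proof.* Both $\Phi$ and $B_Q$ are continuous in $(p,T_1,\dots,T_m,\lambda)$. Apply Lemma 4 on a countable dense set of these parameters, for every $m$, every size of $X$ and every time shift of the rules. Outside one null set, its conclusion then holds for all parameters. Fix a sequence of rules outside that set.

*The subset does not depend on the data.* Suppose that $|X|\ge3$ and all $T_j$ are invertible. Let $\alpha\in Q\setminus Q'$. As a function of $\lambda_\alpha$, the belief $B_{Q'}$ is constant, while $B_Q\propto W\lambda_\alpha$. The matrix $W$ is a product of transition matrices and diagonal matrices with positive diagonal, so it is invertible. Thus $B_Q-B_{Q'}$ has a derivative of rank $|X|-1$ everywhere. Its zero set is therefore empty or a closed submanifold of codimension $|X|-1\ge2$.

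Removing finitely many such submanifolds from the connected manifold of positive arrays leaves a connected, dense, open set. On that set, the $Q$ with $\Phi=B_Q$ is unique and locally constant, hence constant. By density, there is a unique $Q$ such that $\Phi=B_Q$ for all $\lambda$.

*The subset does not depend on the model.* For each $Q$, the set of parameters $(p,T_1,\dots,T_m)$ at which $\Phi\equiv B_Q$ is closed. So $Q$ is constant on any connected set of parameters with invertible $T_j$.

The stochastic matrices with positive determinant form a connected set. To see this, note that the real matrices with unit column sums and positive determinant form the orientation-preserving affine group of a hyperplane, which is path connected. Replacing $T$ by $sT+(1-s)U$, with $U$ the uniform transition matrix, multiplies the determinant by $s^{|X|-1}$. For small $s>0$, this replacement makes an entire path positive.

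Hence one set $Q$ serves for all $p$ and all $T_j$ of positive determinant. Let $\mathcal J_j$ be the set obtained in this way for $m=1$ from the shifted rules $F_j,F_{j+1},\dots$. These sets form a stationary sequence, which is constant for a deterministic strategy.

For general $m$, take identity transitions, and constant likelihood vectors at all times except $j$. By Assumption 3 and (4), $\Phi=\Psi_j(F_j(\bar p;\lambda_j))$. So the time-$j$ slice of $Q$ is $\mathcal J_j$.

*The remaining cases.* If $|X|,|X'|\ge3$, Assumption 2 shows that $X$, $X\times X'$ and $X'$ give the same sets $\mathcal J_j$. For any $X$ with $|X|\ge2$ and any invertible $T_j$, apply the result on $\{1,2\}\times X$ to the matrices $I\otimes T_j$. Their determinants are positive, and Assumption 2(b) transfers the identity $\varphi_m=\mu_m^{\mathcal J}$ back to $X$. Finally, singular stochastic matrices are limits of invertible ones. ∎

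The last step is a dimension count. It is a continuous relative of arguments from communication complexity [15, 16].

**Lemma 6.** *Part 2 of Theorem 1 holds.*

*Proof.* By stationarity it suffices to treat $\mathcal J_1$. Fix the rules as above, and suppose that no neighborhood contains $\mathcal J_1$. Then $q=|\mathcal J_1|\ge2$.

Choose $k_0\in\mathcal J_1$, put $n=K+2$, and let $X=\{1,\dots,n\}^{\mathcal J_1\setminus\{k_0\}}$. Let $v^1,\dots,v^n$ be a basis of $\mathbb R^n$ made of positive vectors. Take $p$ uniform and $T_1=I$.

For each $c\in X$, use the following likelihood vectors at time 1. Agent $k_0$ has an arbitrary positive probability vector $u$. Each other agent $k\in\mathcal J_1$ has the vector $x\mapsto v^{c_k}(x_k)$. All remaining agents have $\mathbf 1$. The products $V_c(x)=\prod_k v^{c_k}(x_k)$, for $c\in X$, form a basis of $\mathbb R^X$.

Fix $x_*\in X$. Let $T_2$ send $x_*$ to one positive law and every other state to a second, different positive law. Then $T_2\mu$ depends only on $\mu(x_*)$, and determines it. Nothing is observed at time 2.

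By (2), $\varphi_2$ is a function of the $K$ numbers $s_k(u,c)=\mu_{k,1}(x_*)$. By Lemma 5, $\varphi_2$ determines
$$
\frac{u(x_*)\,V_c(x_*)}{\langle u,V_c\rangle}.
$$
As $c$ varies, these ratios determine $u/u(x_*)$, and hence $u$. So the continuous map $u\mapsto(s_k(u,c))_{k,c}$ is injective.

If $k_0\notin\mathcal N_k$, then $s_k$ does not depend on $u$. If $k_0\in\mathcal N_k$, then $\mathcal N_k$ misses another member of $\mathcal J_1$, so $s_k$ does not depend on one coordinate of $c$. The map therefore has at most $Kn^{q-2}$ distinct nonconstant components. Its domain is an open simplex of dimension $n^{q-1}-1>Kn^{q-2}$. This contradicts invariance of domain. ∎

### 3.3. Achievability and Consequences

The limit of one neighborhood per step can be attained by copying beliefs instead of averaging them. Let $A$ be column-stochastic, with $a_{\ell k}=0$ for $\ell\notin\mathcal N_k$, and suppose that some power of $A$ has a positive row. In the *relay strategy*, at each time every agent $k$ independently selects one neighbor $\ell$ with probability $a_{\ell k}$, and sets
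$$
\mu_{k,i}\ \propto\ \eta_{\ell,i}\prod_{\ell'\in\mathcal N_k}\lambda_{\ell',i}. \tag{9}
$$
The copying mechanism is that of the voter model [17]. Random choice of a neighbor has been used for fixed-state social learning in [18].

**Theorem 2.** *The relay strategy satisfies Assumptions 1–4 and is harmless. Each of its sets $\mathcal J_i$ is a full neighborhood. In every time-varying model, for all $k$, $i$ and $\delta\in(0,\frac12)$,*
$$
\mathbb P\big(\mu_{k,i}(\theta)>1-\delta\text{ for some }\theta\neq\theta_i^\circ\big)\le\delta,
\qquad
\mathbb E\,D_{\rm KL}(\mu_i^\star\,\|\,\mu_{k,i})\le\log H .
$$

*Proof.* Assumptions 1–3 are immediate from (9). Tracing the selections backward from any agent gives its *ancestral line*. If row $\ell$ of $A^n$ is positive, then in any block of $n$ steps all lines lead back to $\ell$ with positive probability. Almost surely this happens in some block, after which silent steps leave all beliefs equal. This proves Assumption 4. It also shows that $\mathcal J_i=\mathcal N_{d_i}$, where $d_i$ is the common ancestor at time $i$ of all agents in the far future.

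Given the selections, $\mu_{k,i}$ is the filter (1) for the neighborhoods along the ancestral line of $k$. It is therefore an exact conditional law of $\theta_i^\circ$. This gives the first inequality, which excludes (6). The expected divergence equals the mean entropy of $\mu_{k,i}$ minus that of $\mu_i^\star$, which gives the second. ∎

If $A$ points along a spanning tree toward an agent $c$ with $a_{cc}=1$, the strategy is deterministic and $\mathcal J_i=\mathcal N_c$. If $A$ is primitive, then $d_i$ is distributed according to the Perron vector of $A$, so every agent's observation is retained with positive probability.

Say that a strategy *uses all the data* if, for some $\Theta$ and $p$, with positive probability $\varphi_1$ depends on each of $\lambda_{1,1},\dots,\lambda_{K,1}$. Arithmetic and geometric averaging with a primitive matrix have this property.

**Corollary 1.** *On a connected undirected graph with $\tau\ge1$ communication rounds per observation, there is a harmless strategy that satisfies Assumptions 1–4 and uses all the data if, and only if, $\tau$ is at least the radius of the graph.*

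*Proof.* For such a strategy, $\mathcal J_1$ contains all agents with positive probability. By Theorem 1, some ball of radius $\tau$ covers the graph. Conversely, if the ball around $c$ covers the graph, use the relay strategy with $a_{ck}=1$ for all $k$. ∎

In particular, unless some agent is adjacent to all the others, every one-round strategy in this class that uses all the data is harmful.

**Corollary 2.** *Consider a deterministic strategy satisfying Assumptions 1–4 that applies the Adapt step in (3), followed by an arbitrary Combine map $\mu=C(\psi)$.*

* *(a) For $\gamma=1$, it is harmless if, and only if, there is a dictator: an agent $d$ whose output is $\psi_d$ for every positive profile $\psi$.*
* *(b) The diffusion HMM strategy (3) is harmless if, and only if, $\gamma=K$ and $a_{\ell k}=1/K$ for all $\ell,k$.*
* *(c) For $K\ge2$, arithmetic averaging with a primitive matrix is harmful for every $\gamma>0$.*

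*Proof.* Suppose that the strategy is harmless. Let $J$ be its fixed set and $\Psi$ its consensus map, so that $\Psi\circ C=\Psi$. For a positive prior $p$ and a positive profile $\psi$, take $T_1=I$ and $\lambda_k\propto(\psi_k/p)^{1/\gamma}$. Theorem 1 gives
$$
\Psi(\psi)\ \propto\ p^{\,1-|J|/\gamma}\prod_{k\in J}\psi_k^{1/\gamma}.
$$
The left side does not depend on $p$. Therefore
$$
\gamma=|J|,\qquad \Psi(\psi)\propto\prod_{k\in J}\psi_k^{1/|J|}. \tag{10}
$$

(a) Here $J=\{d\}$, and the $d$th component of $C(\psi)$ is $\Psi(C(\psi))=\Psi(\psi)=\psi_d$. Conversely, a dictator runs its isolated filter, so (5) and (6) cannot both hold.

(b) We have $\Psi(\psi)\propto\prod_k\psi_k^{v_k}$, where $v$ is the positive Perron vector of $A$. By (10), $J$ contains all agents, $\gamma=K$, and $v$ is uniform. In particular, $\sum_ka_{\ell k}=1$ for each $\ell$.

Take $\Theta=\{0,1\}$, a uniform prior and $T_1=I$. At time 1, give agent $\ell$ the log-likelihood ratio $1$ and give the others $0$. Agent $k$ then has log-odds $Ka_{\ell k}$.

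Let $T_2$ keep state $1$ fixed and send state $0$ to a uniform state. It maps log-odds $z$ to $h(z)=\log(1+2\exp z)$. If nothing is observed at time 2, Theorem 1 requires
$$
\frac1K\sum_{k=1}^K h(Ka_{\ell k})=h(1).
$$
The arguments on the left average to $1$, and $h$ is strictly convex. So $a_{\ell k}=1/K$ for all $k$, and $\ell$ was arbitrary. Conversely, with these parameters every agent computes the centralized filter, for which (6) is impossible.

(c) Here $\Psi(\psi)=\sum_kv_k\psi_k$ depends on every agent, so $J$ would contain all of them. Let $\psi_1(\theta)\to0$ while the other beliefs stay fixed. The belief (10) then tends to zero at $\theta$, but the arithmetic average does not. ∎

Using $\tau$ Combine steps in (3) replaces $A$ by $A^\tau$. A symmetric matrix has a uniform power only if it is itself uniform. So under the network assumptions of [1], no finite number of averaging steps makes a harmful instance harmless.

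Corollary 2 also constrains notions of conservative fusion for non-Gaussian beliefs, a topic studied in [19]. Consider any property that holds for the true prior and is preserved by prediction, local Bayesian updating and geometric pooling. By part (b), that property cannot rule out (6).

We close this section with the scope of the results. They are worst-case statements over models. The models in Lemma 3 are large and mix slowly, so there is no conflict with the bounds of [1, 2], or with good performance on particular models. The results concern strategies whose only memory is the belief and which use $T$ only in the Evolve step. Agents that store and forward past observations can run the centralized filter with a delay, and are not covered. Neither are rules that discount a unanimous belief, since they violate Assumption 3.

## 4. Numerical Example

The drift behind Lemma 2 already appears in a small model that can be computed by hand. Let $K=2$, with $a_{11}=a_{22}=\frac34$ and $a_{12}=a_{21}=\frac14$. Let $\Theta=\{+,-,0\}$. State $0$ never changes, while from $+$ or $-$ the next state is uniform on $\{+,-\}$. For simplicity, this chain is reducible. Both agents observe bits, with
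$$
L(1|+)=0.8,\qquad L(1|-)=0.2,\qquad L(1|0)=0.6 .
$$
An isolated agent sees i.i.d. bits with mean $0.5$ in the class $\{+,-\}$, and with mean $0.6$ in state $0$. It therefore learns the class almost surely.

Under (3), let $z_{k,i}$ be the log-odds that agent $k$ assigns to $0$ against $\{+,-\}$. The Evolve step equalizes the masses of $+$ and $-$, so
$$
z_{k,i}=\sum_\ell a_{\ell k}\big(z_{\ell,i-1}+\gamma\log L(\xi_{\ell,i}|0)\big)-\log Z_i,
\qquad
Z_i=\frac12\sum_{\theta=\pm}\prod_\ell L(\xi_{\ell,i}|\theta)^{\gamma a_{\ell k}} .
$$
By symmetry, $Z_i$ is the same for both agents. The difference $z_{1,i}-z_{2,i}$ stays bounded. Given the class, the average of $z_{1,i}$ and $z_{2,i}$ is a random walk with the following parameters.

| $\gamma$ | True class | $Z_i$, equal bits | $Z_i$, unequal bits | Probability of unequal bits | Drift |
|---|---|---|---|---|---|
| $1$ | $\{+,-\}$ | $0.5$ | $0.3\sqrt2$ | $0.32$ | $\approx+0.032$ |
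| $2$ | $\{0\}$ | $0.34$ | $0.2$ | $0.48$ | $\approx-0.013$ |

In both rows the drift points away from the truth. Thus, for each of the two natural step-sizes $\gamma=1$ and $\gamma=K$, there is a true class that both cooperating agents reject almost surely and exponentially fast, although either of them would have identified it alone.
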